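# AN ADDITIVE BOUND ON THE INTERIOR-POINT WORK IN INEXACT GRADIENT PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright's gradient projection algorithm computes its projections by an interior-point method. It converges R-quadratically at nondegenerate solutions, but its convergence theorems do not bound the total interior-point work. We give a variant for which this work can be bounded. The feasible set is a polytope with $m$ constraints, bounds on its diameter and on the Lipschitz constant of the gradient are known, and the starting point is near the analytic center. If the objective is convex and smooth on $R^n$, accuracy $\epsilon$ is reached with $K=O(\epsilon^{-1/2})$ gradient evaluations, $K+O(\sqrt m\log(1/\epsilon))$ interior-point iterations, and $O(\sqrt m\log(1/\epsilon))$ matrix factorizations, where $K$ does not depend on $m$. All the projections together thus need no more factorizations than the classical bound allows for one. Without convexity, accumulation points are critical and a weaker additive bound holds. If an accumulation point satisfies the second-order sufficient condition and the Hessian is Lipschitz near it, the interior-point iterations stop and convergence is Q-quadratic. Linear independence, strict complementarity and centrality are not assumed.

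**Key words.** gradient projection, interior-point method, warm start, amortized complexity, degenerate solution

**AMS(MOS) subject classifications.** 65K10, 90C30, 90C51, 90C60

## 1. Introduction.

This paper concerns the problem

$$\min_x f(x)\qquad\text{s.t.}\qquad x\in X=\{x\in R^n\mid A^Tx\le b\},\tag{1}$$

where $A$ has $m$ columns $a_i$, scaled to unit length. Wright [24] proposed a gradient projection method for (1) in which the projections are computed inexactly by an interior-point algorithm. He proved that accumulation points are critical when the active constraints of the projection subproblems are linearly independent [24, Theorem 4.5]. He also proved R-quadratic convergence [24, Theorem 5.7]. That result further requires strict complementarity, a positive definite reduced Hessian, a centrality assumption on the inner iterates, and duality gaps that converge Q-quadratically to zero. The rate refers to outer iterations. Since the gap must be squared each time, the available bound on the inner iterations doubles from one outer iteration to the next.

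Later work has mostly followed two lines. One removes the nondegeneracy assumptions and treats the projection, or a quadratic program, as a single operation; see Lin and Moré [14], Hager and Zhang [6] and, for nonisolated solutions, Lee and Wright [11]. The other studies complexity. For convex $f$, accelerated methods [3, 15] need $K=O(\epsilon^{-1/2})$ projections, and these may be inexact [9, 20]. When a path-following method supplies them, the resulting bound is a *product*, of order $K\sqrt m\log(1/\epsilon)$ Newton systems. (A recent method with this nested structure is [13].) Proximal path following [22] takes $O(\sqrt m\log(1/\epsilon))$ steps, but each solves a subproblem that contains $f$ itself. The closest amortized result we know is that of Gatmiry and Mhammedi [5], for online optimization. They invert the barrier Hessian about $\sqrt{mK}$ times in $K$ rounds, with an average error of order $K^{-1/2}$ up to logarithms. For nonconvex problems, Su et al. [21] amortize the linear algebra of a first-order interior method, using a scaled measure of criticality.

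Our aim is to replace the product by a *sum*, while strengthening the local result of [24]. Under assumption (A) of section 2, for $f$ with Lipschitz gradient, we prove the following.

- For convex $f$, the number $K$ of gradient steps has the accelerated order, up to an additive logarithm, and is independent of $m$. Each step costs one interior-point iteration, apart from $O(\sqrt m\log(1/\epsilon))$ further iterations in the *whole run*. The total number of factorizations is also $O(\sqrt m\log(1/\epsilon))$ (Theorem 4.2).
- For nonconvex $f$, accumulation points are critical. Criticality $\epsilon$ is reached in $O(\epsilon^{-2}+m\epsilon^{-1})$ interior-point iterations, with $O(m\epsilon^{-1})$ factorizations (Theorem 4.4).
- If $f$ is $C^2$, and an accumulation point satisfies the second-order sufficient condition with a locally Lipschitz Hessian, only finitely many interior-point iterations are performed. Convergence is then Q-quadratic, with one factorization per step (Theorem 5.3).

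The main contribution is the first of these results, which we have not found in the literature. The third uses the identification technique of Facchinei, Fischer and Kanzow [4], and makes precise a local phase suggested at the end of [24]. Our algorithm differs from that of [24], and the explicit bounds have a price: $X$ must be bounded, and two constants must be known.

We measure criticality by the continuous function

$$\chi(x)=\max_{u\in X}\nabla f(x)^T(x-u),\qquad x\in X,$$

which vanishes exactly at critical points. For convex $f$ it bounds $f(x)-f^*$ from above, where $f^*$ is the optimal value.

Section 2 states the algorithm and section 3 analyzes the projection routine. Sections 4 and 5 treat global and local convergence. Our notation is as follows.

- $\|\cdot\|$ is the Euclidean norm, and $s(x)=b-A^Tx$.
- $\phi$ is a $\nu$-self-concordant barrier for $X$, with $\nu\ge1$ and Hessian $H(x)$. The main example is $\phi=-\sum_i\log s_i$, with $\nu=m$. Sections 3 and 4, except Corollary 4.3, hold for any compact convex set with such a barrier.
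- $\|h\|_x=(h^TH(x)h)^{1/2}$ and $\|\lambda\|_x^*=(\lambda^TH(x)^{-1}\lambda)^{1/2}$.
- $\eta=1/100$, and $C$ denotes an absolute constant that may change from line to line.
- Arithmetic is exact.

## 2. The Algorithm.

We first list the assumptions, then describe one gradient step, and finally arrange the steps in stages.

**(A)** $X$ has nonempty interior and diameter at most $R$. The bound $R$ and the constant $L>0$ below are known, and so is a point $x^c\in\operatorname{int}X$ with $\|\nabla\phi(x^c)\|^*_{x^c}\le\eta/25$.

**(B)** $\nabla f$ is Lipschitz on $X$ with constant $L$.

The accelerated variant needs a stronger form of (B).

**(C)** $f$ is convex on $R^n$, and $\nabla f$ is Lipschitz there with constant $L$. A number $\sigma\ge0$ is known such that $f(x)-f^*\ge\frac\sigma2\|x-x^*\|^2$ on $X$ for some solution $x^*$. (The choice $\sigma=0$ is always allowed.)

A point $x^c$ can be found once and for all in $O(\sqrt\nu\log(\nu R/r_0))$ Newton steps, starting from any interior point at distance $r_0$ from the boundary [16, section 4.2.5]. This work is not included in our counts.

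A triple $(x,\lambda,e)$ is *admissible* if $x\in\operatorname{int}X$ and

$$\|\lambda-\nabla\phi(x)\|_x^*\le e\le\eta/25 .$$

The routine of section 3 receives an admissible triple, a vector $r$ and a weight $\rho>0$. It returns an admissible triple $(x^+,\lambda^+,e^+)$ with

$$L(x^+-x)+\rho(\lambda^+-\lambda)=-r,\tag{2}$$

together with the length $\ell$ of the path it followed. Equation (2) says that $x^+$ approximately minimizes $\frac L2\|u-w\|^2+\rho\phi(u)$, where $w=x-(r-\rho\lambda)/L$. It is therefore an interior-point approximation to the projection of $w$ onto $X$.

A *gradient step* from a point $z$, with parameters $0<\mu\le\rho$, is a call of this routine with

$$r=\nabla f(z)+L(x-z)+\mu\lambda .$$

By (2), the result satisfies

$$\nabla f(z)+L(x^+-z)+\zeta=0,\qquad \zeta=\mu\lambda+\rho(\lambda^+-\lambda).\tag{3}$$

For $\rho=\mu$, this is an ordinary projected gradient step with barrier parameter $\mu$. We take $\rho$ larger. The extra term $(\rho-\mu)(\lambda^+-\lambda)$ then damps exactly those movements that change the barrier Hessian. It is a Bregman proximal term, as in Auslender and Teboulle [2], and a discrete form of Hessian-driven damping [1], here applied to the barrier alone.

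Define

$$\epsilon_0=R\|\nabla f(x^c)\|+LR^2,\qquad \epsilon_j=2^{-j}\epsilon_0 ,$$

and note that $f(x^c)-f^*\le\epsilon_0$. Stage $j$ starts from the triple left by the previous stage, which is relabeled $(x^0,\lambda^0,e_0)$. Step $k$ of the stage produces $(x^{k+1},\lambda^{k+1},e_{k+1})$ and a length $\ell_k$. There are two variants.

*Basic stage.* Use $z=x^k$, $\mu=\epsilon_j/\nu$ and $\rho=4\mu+LR^2/\nu^2$. Stop after the first step for which

$$LR\|x^{k+1}-x^k\|\le\epsilon_j\qquad\text{and}\qquad \ell_k+e_k\le\frac{\mu}{100\rho}.\tag{4}$$

*Accelerated stage.* With the convention $1/0=\infty$, set

$$T=T_j=\max\left\{2,\left\lceil\min\Big(\frac{LR^2}{2\epsilon_j},\frac{5L}{\sigma}\Big)^{1/2}\right\rceil\right\},\quad \rho=\frac{T\epsilon_j}{\nu},\quad t_k=T+\frac k2,\quad \mu_k=\frac{\rho}{t_k}.\tag{5}$$

Put $x^{-1}=x^0$. For $k=0,\dots,2T-1$, take a gradient step with $\mu=\mu_{k+1}$ from

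$$z^k=x^k+\frac{t_k-1}{t_{k+1}}(x^k-x^{k-1}).$$

The complete method uses one of the two variants throughout.

**Step 1:** Start from the triple $(x^c,0,\eta/25)$ and set $j=0$.

**Step 2:** Perform stage $j$, and call its last point $\bar x^j$.

**Step 3 (optional):** Run the Newton phase of section 5 if $j\ge1$ (basic variant) or $j\in\{1,2,4,8,\dots\}$ (accelerated variant). This phase does not alter the triple. If it ends, or is not run, increase $j$ by one and return to Step 2.

## 3. Projection onto X.

We use the following standard properties of $\phi$ [16, sections 4.1 and 4.2]. Let $x\in\operatorname{int}X$. If $\tau=\|h\|_x<1$, then $x+h\in\operatorname{int}X$ and

$$(1-\tau)^2H(x)\preceq H(x+h)\preceq(1-\tau)^{-2}H(x),\tag{6}$$

$$\|\nabla\phi(x+h)-\nabla\phi(x)-H(x)h\|_x^*\le\frac{\tau^2}{1-\tau}.\tag{7}$$

Further, $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$, and $\nabla\phi(x)^T(u-x)\le\nu$ for all $u\in X$. Finally, suppose that $\|\lambda-\nabla\phi(x)\|^*_x\le e<1$. Then the minimizer $\tilde x$ of $\phi(u)-\lambda^Tu$ satisfies $\|\tilde x-x\|_x\le e/(1-e)$, and the value of this function at $x$ exceeds its minimum by at most $-e-\log(1-e)$ [16, Theorem 4.1.13].

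**LEMMA 3.1.** *If $\|\lambda-\nabla\phi(x)\|_x^*\le e\le1/4$, then*

$$\lambda^T(u-x)\le2\nu\quad(u\in X),\qquad \phi(x)-\phi(u)\le\lambda^T(x-u)+e^2\quad(u\in\operatorname{int}X).$$

*Proof.* We have $\nabla\phi(\tilde x)=\lambda$ and $\|\tilde x-x\|_x\le1/3$, so $\|\tilde x-x\|_{\tilde x}\le1/2$ by (6). Hence

$$\lambda^T(u-x)=\lambda^T(u-\tilde x)+\lambda^T(\tilde x-x)\le\nu+\sqrt\nu/2.$$

The second claim follows from $-e-\log(1-e)\le e^2$. ∎

The routine introduces the right-hand side of (2) gradually. It sets $(u,v)=(x,\lambda)$ and $\theta=1$, and repeats the following *interior-point iteration* until $\theta=0$.

**Step P1:** Take a symmetric matrix $G$ with

$$0.98\,H(u)\preceq G\preceq1.021\,H(u),\tag{8}$$

and solve

$$(LI+\rho G)h'=-r,\qquad (LI+\rho G)h''=\rho\,(v-\nabla\phi(u)).$$

**Step P2:** Set

$$\alpha=\frac{\theta}{\max\{1,\lceil\theta\|h'\|_u/\eta\rceil\}},\qquad h=\alpha h'+h'',\qquad \tau=\|h\|_u .$$

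**Step P3:** Replace $(u,v,\theta)$ by $(u+h,\ \nabla\phi(u)+Gh,\ \theta-\alpha)$.

On exit, $(x^+,\lambda^+)=(u,v)$, the number $e^+$ is the last value of $\tau/30$, and $\ell$ is the sum of the values of $\tau$.

To choose $G$ we reuse factorizations, as in [5]. We take $G=H(\bar u)$ for a stored point $\bar u$. This point is reset to $u$, and $LI+\rho G$ is factored again, only when $\|u-\bar u\|_{\bar u}>\eta$, when $\rho$ changes, or when a stage begins. Then (8) follows from (6).

The next lemma bounds the work of a call in terms of the change in the *solution*, however large $r$ may be. Its proof uses the Cauchy–Schwarz comparison between the length and the energy of a path, familiar from the Riemannian analysis of interior-point methods [17, 18].

**LEMMA 3.2.** *The routine terminates with an admissible triple that satisfies (2). It takes at most $1+250\,\ell$ iterations, and*

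$$D:=(\lambda^+-\lambda)^T(x^+-x)\ \ge\ \tfrac14\ell^2+2(e^+)^2-e^2.\tag{9}$$

*A sequence of consecutive calls with the same $\rho$, each starting from the output of the previous one, needs at most $1+250\sum\ell$ factorizations.*

*Proof.* Index the iterations by $i=1,2,\dots$. Within this proof put $e_1=e$, $e_{i+1}=\tau_i/30$ and $\Delta v^i=v^{i+1}-v^i$.

Suppose that $(u^i,v^i,e_i)$ is admissible, and let $\delta=v^i-\nabla\phi(u^i)$. The equation for $h''$ gives

$$0.98\|h''\|_{u^i}^2\le h''^TGh''\le\delta^Th'',$$

so $\|h''\|_{u^i}\le0.041\eta$. Since $\alpha_i\|h'\|_{u^i}\le\eta$, we get $\tau_i\le1.041\eta$. By (6)–(8),

$$\|v^{i+1}-\nabla\phi(u^{i+1})\|^*_{u^{i+1}}\le\frac{1}{1-\tau_i}\Big(0.021\,\tau_i+\frac{\tau_i^2}{1-\tau_i}\Big)\le\frac{\tau_i}{30}\le\frac\eta{25}.$$

All the triples are therefore admissible. From $\Delta v^i=Gh^i-\delta$ we obtain

$$Lh^i+\rho\,\Delta v^i=-\alpha_ir,\tag{10}$$

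$$(\Delta v^i)^Th^i\ge0.98\,\tau_i^2-e_i\tau_i.\tag{11}$$

If iteration $i$ is not the last, the denominator in Step P2 is at least 2, and so $\alpha_i\|h'\|_{u^i}>\eta/2$. For such $i$,

$$\tau_i\ge0.45\eta,\qquad e_i\le0.09\,\tau_i,\qquad (\Delta v^i)^Th^i\ge0.89\,\tau_i^2.\tag{12}$$

Multiplying (10) by $h^i/\alpha_i$ gives

$$\rho\,\frac{(\Delta v^i)^Th^i}{\alpha_i}=-r^Th^i-L\frac{\|h^i\|^2}{\alpha_i}.\tag{13}$$

The partial sums of the right-hand side are at most $R\|r\|$. By (12), the left-hand side is at least $0.89\rho(0.45\eta)^2$ at every iteration that is not the last. Hence the routine stops, after $N$ iterations say, and $N-1\le\ell/(0.45\eta)\le250\,\ell$. Since $\sum\alpha_i=1$, summing (10) gives (2).

Let $d=x^+-x=\sum h^i$. By the Cauchy–Schwarz inequality, $\sum\|h^i\|^2/\alpha_i\ge\|d\|^2$. Summing (13) and using (2), we find

$$\rho\sum_{i=1}^N\frac{(\Delta v^i)^Th^i}{\alpha_i}\le-r^Td-L\|d\|^2=\rho D.\tag{14}$$

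If $N=1$, then (11) gives $D\ge0.98\ell^2-e\ell\ge\frac12\ell^2-e^2$. If $N\ge2$, then $\alpha_N\ge\alpha_{N-1}$, because iteration $N-1$ used at most half of the remaining $\theta$. Since $e_N=\tau_{N-1}/30$, inequality (11) gives

$$\frac{(\Delta v^N)^Th^N}{\alpha_N}\ge0.96\frac{\tau_N^2}{\alpha_N}-\frac1{60}\frac{\tau_{N-1}^2}{\alpha_{N-1}}.$$

With (12), (14) and the Cauchy–Schwarz inequality, this yields $D\ge0.87\sum\tau_i^2/\alpha_i\ge0.87\ell^2$. In both cases $D\ge\frac12\ell^2-e^2$, and (9) follows because $e^+\le\ell/30$.

Finally, between two resets of $\bar u$, each step satisfies $\|h^i\|_{\bar u}\le\tau_i/(1-\eta)$ by (6), and the total displacement exceeds $\eta$ in this norm. The corresponding $\tau_i$ thus add up to more than $0.99\eta$. This proves the last claim. ∎

## 4. Global Convergence.

Step 3 is omitted in this section, and its cost is accounted for in Lemma 5.1. By Lemma 3.2, it suffices to bound the number of gradient steps and the sum of the lengths $\ell_k$. We write $D_k$ for the quantity (9) at step $k$. For a target accuracy $\epsilon\in(0,\epsilon_0]$, let

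$$J=\lceil\log_2(4\epsilon_0/\epsilon)\rceil,\qquad\text{so that}\qquad \epsilon/8<\epsilon_J\le\epsilon/4 .$$

The first lemma shows that the total length of an accelerated stage does not depend on how many steps it contains. We extend the potential of Beck and Teboulle [3] by a term that absorbs the damping.

**LEMMA 4.1.** *Suppose that (A) and (C) hold. In every stage $j$ of the accelerated variant,*

$$f(\bar x^j)-f^*\le\tfrac52\epsilon_j,\qquad \sum_{k=0}^{2T-1}\ell_k\le13\sqrt\nu .$$

*Proof.* Define

$$Q_k=(\lambda^k)^T(x^k-x^*),\qquad w^k=t_kx^k-(t_k-1)x^{k-1}-x^*,$$

$$\delta_k=f(x^k)-f^*+\mu_k(Q_k+2\nu)+\rho e_k^2 .$$

Lemma 3.1 shows that $Q_k+2\nu\ge0$, so $\delta_k\ge f(x^k)-f^*\ge0$.

Fix $k$, and write $t=t_{k+1}$ and $\mu=\mu_{k+1}$. Since $\rho=\mu t$, the vector in (3) is

$$\zeta=\mu\,[\,t\lambda^{k+1}-(t-1)\lambda^k\,].$$

Convexity, smoothness and (3) give, for every $u$,

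$$f(x^{k+1})-f(u)\le\tfrac L2\big(\|z^k-u\|^2-\|x^{k+1}-u\|^2\big)-\zeta^T(x^{k+1}-u).$$

Add $t(t-1)$ times this inequality at $u=x^k$ to $t$ times the inequality at $u=x^*$. To simplify the result, use the identity

$$t(t-1)\|p-x^k\|^2+t\|p-x^*\|^2=\|tp-(t-1)x^k-x^*\|^2+(t-1)\|x^k-x^*\|^2$$

at $p=z^k$ and at $p=x^{k+1}$, and note that $tz^k-(t-1)x^k-x^*=w^k$. We obtain

$$t^2(f(x^{k+1})-f^*)+\tfrac L2\|w^{k+1}\|^2\le t(t-1)(f(x^k)-f^*)+\tfrac L2\|w^k\|^2-t\,\zeta^Tw^{k+1}.\tag{15}$$

Now $w^{k+1}=t(x^{k+1}-x^*)-(t-1)(x^k-x^*)$ has the same form as $\zeta/\mu$. Expanding the product gives

$$\zeta^Tw^{k+1}=\mu\,[\,tQ_{k+1}-(t-1)Q_k+t(t-1)D_k\,].\tag{16}$$

Since $t\ge2$, we have $t(t-1)\ge t^2/2$, so (9) implies

$$t(t-1)D_k\ge\tfrac18t^2\ell_k^2+t^2e_{k+1}^2-t(t-1)e_k^2 .$$

Substitute this and (16) into (15), and add $2\nu\mu t^2=2\nu\mu t(t-1)+2\nu\rho$ to both sides. Since $\mu\le\mu_k$ and $t(t-1)\le t_k^2$, it follows that

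$$t_{k+1}^2\delta_{k+1}+\tfrac L2\|w^{k+1}\|^2+\tfrac18\rho T^2\ell_k^2\le t_k^2\delta_k+\tfrac L2\|w^k\|^2+2\nu\rho.\tag{17}$$

We prove by induction on $j$ that $\delta_0\le5\epsilon_j$ at the start of stage $j$. In stage 0 we have $T=2$ and $Q_0=0$, so $\delta_0\le3\epsilon_0+2\epsilon_0e_0^2\le5\epsilon_0$.

Suppose that the claim holds in stage $j$. Since $w^0=x^0-x^*$, assumptions (A) and (C) give $\|w^0\|^2\le\min(R^2,10\epsilon_j/\sigma)$. Hence $\frac L2\|w^0\|^2\le T^2\epsilon_j$ by (5). Summing (17) over the $2T$ steps, and using $\nu\rho=T\epsilon_j$, we get

$$4T^2\delta_{2T}+\tfrac18\rho T^2\sum_k\ell_k^2\le T^2\delta_0+T^2\epsilon_j+4T^2\epsilon_j\le10T^2\epsilon_j.\tag{18}$$

Thus $\delta_{2T}\le\frac52\epsilon_j=5\epsilon_{j+1}$. The final value $\mu_{2T}=\epsilon_{j+1}/\nu$ equals $\mu_0$ of the next stage. Also $T_{j+1}\le2T_j$, so $\rho$ does not increase. Therefore $\delta_0$ of the next stage is at most $\delta_{2T}$, which completes the induction.

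By (18), $\sum\ell_k^2\le80\nu/T$. Hence $\sum\ell_k\le(2T\cdot80\nu/T)^{1/2}\le13\sqrt\nu$. ∎

We can now state the main result.

**THEOREM 4.2.** *Suppose that (A) and (C) hold. Stages $0,\dots,J$ of the accelerated variant produce a strictly feasible point with $f(\bar x^J)-f^*\le\epsilon$. They use*

$$K\le C\Big(J+\min\Big\{\sqrt{LR^2/\epsilon},\ J\sqrt{L/\sigma}\Big\}\Big)$$

*gradient steps, at most $K+C\sqrt\nu\,J$ interior-point iterations, and at most $C\sqrt\nu\,J$ factorizations.*

*Proof.* The accuracy follows from Lemma 4.1. The bound on $K=\sum_{j\le J}2T_j$ follows from (5) by summing a geometric series. By Lemmas 3.2 and 4.1, stage $j$ takes at most $2T_j+3250\sqrt\nu$ iterations and $1+3250\sqrt\nu$ factorizations. ∎

Apart from the additive term $J$, the bound on $K$ has the order achieved with exact projections. The term $\sqrt\nu J$ is the classical path-following bound for a single linear program over $X$. No constraint qualification, multiplier bound or condition number of $A$ appears. The theorem also applies to the Lee–Sidford barrier [12], for which $\nu=O(n\log^5m)$, if its derivatives are regarded as exactly available.

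For the logarithmic barrier, Karmarkar's partial updating [10] turns the length bound into an operation count.

**COROLLARY 4.3.** *With the logarithmic barrier, the run in Theorem 4.2 can be carried out in*

$$O\big(mnK+(mn^2+m^{3/2}n)J\big)$$

*arithmetic operations, in addition to the evaluations of $\nabla f$.*

*Proof.* Take $G=\sum_i\bar s_i^{-2}a_ia_i^T$, and reset $\bar s_i$ to $s_i(u)$ whenever $s_i(u)/\bar s_i\notin[0.99,1.01]$. Then (8) holds, and this is the only property of $G$ used in the bounds on iterations and lengths.

An iteration with length $\tau$ changes the vector $(\log s_i)_i$ by at most $\sqrt m\,\tau/(1-\tau)$ in the 1-norm. By Lemma 4.1, a stage therefore contains $O(m)$ resets. Each is a rank-one update of $(LI+\rho G)^{-1}$ and costs $O(n^2)$. Since $X$ is bounded, $m>n$. Forming the inverse at the start of a stage thus costs $O(mn^2)$, and the rest of each iteration costs $O(mn)$. ∎

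The second term has the form of Vaidya's bound for linear programming [23]. We turn now to nonconvex objectives.

**THEOREM 4.4.** *Suppose that (A) and (B) hold, and let $\Delta=f(x^c)-f^*+\epsilon_0/\nu$. Every stage of the basic variant is finite, and $\chi(\bar x^j)\le4\epsilon_j$. In particular, every accumulation point of $\{\bar x^j\}$ is critical, and $\chi(\bar x^J)\le\epsilon$. Stages $0,\dots,J$ use*

$$K\le C\Delta\Big(\frac{LR^2}{\epsilon^2}+\frac\nu\epsilon\Big)$$

*gradient steps, at most $K+C\nu\Delta/\epsilon$ interior-point iterations, and at most $C\nu\Delta/\epsilon$ factorizations.*

*Proof.* Write $d^k=x^{k+1}-x^k$ and

$$E_k=f(x^k)+\mu(\phi(x^k)-\min\phi)+\rho e_k^2\ \ge f^*.$$

By (B), (3) and Lemma 3.1,

$$f(x^{k+1})-f(x^k)\le-\tfrac L2\|d^k\|^2-\mu(\lambda^{k+1})^Td^k-(\rho-\mu)D_k,$$

$$\phi(x^{k+1})-\phi(x^k)\le(\lambda^{k+1})^Td^k+e_{k+1}^2 .$$

Using (9) and $\rho\ge4\mu$, we obtain

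$$E_k-E_{k+1}\ge\tfrac L2\|d^k\|^2+\tfrac3{16}\rho\ell_k^2+\tfrac14\rho e_{k+1}^2.\tag{19}$$

Both $\mu$ and $\rho$ decrease between stages, so $E$ never increases. By Lemma 3.1 with $\lambda=0$, its initial value is at most $f(x^c)+6e_0^2\epsilon_0/\nu\le f^*+\Delta$. If $\Delta_j$ denotes its decrease during stage $j$, then $\sum_j\Delta_j\le\Delta$.

Suppose that step $k\ge1$ of stage $j$ fails the test (4). Then either

$$\tfrac L2\|d^k\|^2>\frac{\epsilon_j^2}{2LR^2}\ge\frac{\mu^2}{2\rho},$$

or one of $\ell_k$ and $e_k$ exceeds $\mu/(200\rho)$. Each such step accounts for at least $\mu^2/(C\rho)$ in the sum of the inequalities (19). The number $K_j$ of steps in the stage thus satisfies

$$K_j\le2+C\Delta_j\frac{\rho}{\mu^2}=2+C\Delta_j\Big(\frac{4\nu}{\epsilon_j}+\frac{LR^2}{\epsilon_j^2}\Big).$$

By (19) and $\rho\ge\mu$,

$$\sum_k\ell_k\le C\big(K_j\Delta_j/\rho\big)^{1/2}\le C(1+\Delta_j/\mu).$$

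Now sum over $j\le J$ and apply Lemma 3.2. Since $J\le C\epsilon_0/\epsilon\le C\nu\Delta/\epsilon$, the stated counts follow.

When (4) holds, we have $\ell_k<0.45\eta$, so by (12) the call consisted of one iteration. Then (6) and (8) give $\|\lambda^{k+1}-\lambda^k\|^*_{x^{k+1}}\le1.03(\ell_k+e_k)$. Consequently,

$$\|\zeta/\mu-\nabla\phi(x^{k+1})\|^*_{x^{k+1}}\le e_{k+1}+1.03\,\frac\rho\mu(\ell_k+e_k)\le\tfrac14 .$$

Lemma 3.1 gives $\zeta^T(u-x^{k+1})\le2\epsilon_j$ for all $u\in X$. By (3), $\|\nabla f(x^{k+1})+\zeta\|\le2L\|d^k\|$. Therefore $\chi(x^{k+1})\le2LR\|d^k\|+2\epsilon_j\le4\epsilon_j$. ∎

## 5. Local Convergence.

In this section $\phi$ is the logarithmic barrier, and $f$ is twice continuously differentiable near $X$. The assumptions of Theorem 4.2 or Theorem 4.4 hold, according to the variant in use. We define the Newton phase, bound its cost, and then show that it eventually takes over.

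Consider the phase that follows stage $j$. Put $\bar x=\bar x^j$, $\mu=\epsilon_j/m$ and $\vartheta=2^{-j/4}$. For an index set $\mathcal P$, let $A_{\mathcal P}$ be the corresponding submatrix of columns, and $A_{\mathcal P}^\dagger$ its pseudoinverse.

**Step N1:** Start from $(x^c,0,\eta/25)$. For $i=0,\dots,j$, call the routine of section 3 with $\rho=\epsilon_i/m$ and $r=\nabla f(\bar x)+L(u-\bar x)+\rho v$, where $(u,v)$ is the current pair. By (2), the final pair $(\hat x,\hat\lambda)$ satisfies

$$\nabla f(\bar x)+L(\hat x-\bar x)+\mu\hat\lambda=0.\tag{20}$$

With $S=\operatorname{diag}s(\hat x)$ and $\mathbf 1$ the vector of ones, set

$$y=\mu S^{-1}\big[\mathbf 1+S^{-1}A^TH(\hat x)^{-1}(\hat\lambda-\nabla\phi(\hat x))\big].$$

**Step N2:** Define

$$\mathcal I=\{i\mid s_i(\hat x)\le2R\vartheta\},\qquad \mathcal P=\{i\in\mathcal I\mid y_i\ge\vartheta\epsilon_0/R\},$$

and $V=\{x\mid s_i(x)=0,\ i\in\mathcal I\}$. End the phase if $V$ is empty. Otherwise, let $p^0$ be the projection of $\hat x$ onto $V$, and let $Z$ be an orthonormal basis for the null space of $A_{\mathcal I}^T$.

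**Step N3:** For $k=0,1,\dots$, test in order the conditions

$$\|p^k-\hat x\|\le R\vartheta,\tag{21}$$

$$y^k:=y_{\mathcal P}-A_{\mathcal P}^\dagger\big(\nabla f(p^k)+A_{\mathcal P}y_{\mathcal P}\big)\ge0,\tag{22}$$

$$R\,\|\nabla f(p^k)+A_{\mathcal P}y^k\|\le\epsilon_0\,\vartheta^{2^k}.\tag{23}$$

End the phase if one of them fails. Otherwise *accept* $p^k$ and set

$$p^{k+1}=p^k-Z\big(Z^T\nabla^2f(p^k)Z\big)^{-1}Z^T\nabla f(p^k),$$

ending the phase if the matrix is singular. (If $V$ is a single point, $p^{k+1}=p^k$.)

The matrices $Z$ and $A^\dagger_{\mathcal P}$ are computed once per phase, so a Newton step needs one factorization. The *iterates* of the complete algorithm are the points $\bar x^j$ and the accepted points $p^k$, in the order in which they are generated.

**LEMMA 5.1.** *Step N1 takes at most $C\sqrt m\,(j+1)$ interior-point iterations and factorizations. Its output satisfies*

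$$\|\hat x-\bar x\|\le3\sqrt{\epsilon_j/L},\qquad \|\nabla f(\hat x)+Ay\|\le6\sqrt{L\epsilon_j},\qquad \tfrac\mu2\le y_is_i(\hat x)\le2\mu.\tag{24}$$

*Every accepted point is feasible, has $s_i(p^k)\ge R\vartheta$ for $i\notin\mathcal I$, and satisfies $\chi(p^k)\le\epsilon_0\vartheta^{2^k}$.*

*Proof.* By (14), each call satisfies $\rho D\le-r^T(u^+-u)$. In the first call $R\|r\|\le2\epsilon_0$, so $D\le2m$. In each later call $r=-\rho v$, and Lemma 3.1 again gives $D\le2m$. Hence $\ell\le3\sqrt m$ by (9), and Lemma 3.2 gives the count.

Let $d=\hat x-\bar x$. By (20) and Lemma 3.1,

$$L\|d\|^2\le-\nabla f(\bar x)^Td+2\epsilon_j.$$

In the basic variant, $-\nabla f(\bar x)^Td\le\chi(\bar x)\le4\epsilon_j$. In the accelerated variant,

$$-\nabla f(\bar x)^Td\le f(\bar x)-f^*+\tfrac L2\|d\|^2\le\tfrac52\epsilon_j+\tfrac L2\|d\|^2 .$$

Either way, $L\|d\|^2\le9\epsilon_j$. Since $\nabla\phi(\hat x)=AS^{-1}\mathbf 1$ and $H(\hat x)=AS^{-2}A^T$, we have $Ay=\mu\hat\lambda$ and

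$$\|Sy/\mu-\mathbf 1\|=\|\hat\lambda-\nabla\phi(\hat x)\|_{\hat x}^*\le\eta/25.$$

With (20), this proves (24).

Feasibility and the slack bound follow from $p^k\in V$ and (21). Finally, for $u\in X$,

$$\nabla f(p^k)^T(p^k-u)=(\nabla f(p^k)+A_{\mathcal P}y^k)^T(p^k-u)-(y^k)^Ts_{\mathcal P}(u)\le\epsilon_0\vartheta^{2^k}$$

by (22) and (23). ∎

It follows that all accumulation points of the complete algorithm are critical, whether or not some phase continues forever. Moreover, a phase takes $O(\log J)$ Newton steps before it either ends or accepts a point with $\chi\le\epsilon$.

In the accelerated variant, the phases up to stage $J$ therefore add $O(\sqrt m\,J)$ interior-point iterations and factorizations, and $O(\log^2J)$ gradient and Hessian evaluations, before accuracy $\epsilon$ is reached. The orders in Theorem 4.2 are unchanged. In the basic variant the corresponding additions are $O(\sqrt m\,J^2)$ and $O(J\log J)$.

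For the rate of convergence we make one more assumption.

**(D)** The point $x^*$ is critical, with active set $\mathcal A$, and $\nabla^2f$ is Lipschitz near $x^*$. Also, $d^T\nabla^2f(x^*)d>0$ for all $d\ne0$ such that $A_{\mathcal A}^Td\le0$ and $\nabla f(x^*)^Td=0$.

Under strict complementarity, the last condition reduces to the positive definiteness of the reduced Hessian assumed in [24]. We need the following error bound, which is of a standard type (compare [4, 19]).

**LEMMA 5.2.** *Suppose that (D) holds. There is a constant $c_1$ such that, for all $x\in X$ near $x^*$ and all $y\ge0$,*

$$\|x-x^*\|^2+\nabla f(x^*)^T(x-x^*)\le c_1\big(\|\nabla f(x)+Ay\|^2+y^Ts(x)\big).$$

*In particular, $x^*$ is an isolated critical point.*

*Proof.* Write $g=\nabla f(x^*)$ and $d=x-x^*$, so that $g^Td\ge0$. We claim that, for some $c>0$ and all $x\in X$ near $x^*$,

$$\nabla f(x)^Td\ge\tfrac12g^Td+c\|d\|^2.\tag{25}$$

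If not, there are nonzero feasible displacements $d^k\to0$ with

$$\tfrac12g^Td^k+(d^k)^T\nabla^2f(x^*)d^k\le o(\|d^k\|^2).$$

Let $\bar d$ be a limit point of $d^k/\|d^k\|$, so that $A_{\mathcal A}^T\bar d\le0$. Division by $\|d^k\|$ shows that $g^T\bar d=0$. Division by $\|d^k\|^2$ shows that $\bar d^T\nabla^2f(x^*)\bar d\le0$. This contradicts (D).

On the other hand,

$$\nabla f(x)^Td=(\nabla f(x)+Ay)^Td+y^T(s(x)-s(x^*))\le\frac{\|\nabla f(x)+Ay\|^2}{2c}+\frac c2\|d\|^2+y^Ts(x).$$

Together with (25), this gives the bound. At a critical point, $y$ can be chosen to make the right-hand side of the bound zero, which proves the last claim. ∎

**THEOREM 5.3.** *Let either variant be run with Step 3, under the assumptions stated at the start of this section. Suppose that the iterates have an accumulation point $x^*$ satisfying (D). Then some Newton phase never ends, and its iterates converge Q-quadratically to $x^*$.*

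*Consequently, only finitely many interior-point iterations are performed. There is a number $N_0$, independent of $\epsilon$, such that for every $\epsilon\in(0,1/2)$ an iterate within distance $\epsilon$ of $x^*$ is reached after at most $N_0+\log_2\log_2(1/\epsilon)$ factorizations in total.*

*Proof.* Let $V^*=\{x\mid s_i(x)=0,\ i\in\mathcal A\}$. By (D), the restriction of $f$ to $V^*$ has zero gradient and a positive definite Hessian at $x^*$. Hence there is $c_2\ge1$ such that Newton's method on $V^*$, started close enough to $x^*$, is well defined and satisfies

$$\|p^{k+1}-x^*\|\le c_2\|p^k-x^*\|^2.\tag{26}$$

Suppose first that some phase never ends. Then $x^*$ is an accumulation point of its iterates, and Lemma 5.1 shows that $\mathcal I=\mathcal A$. Some iterate is close enough to $x^*$ for (26) to apply from then on, and all the conclusions follow.

Suppose now, for contradiction, that every phase ends. By (21) and (24), the points accepted after stage $j$ lie within $O(2^{-j/4})$ of $\bar x^j$. So $x^*$ is an accumulation point of $\{\bar x^j\}$. In the basic variant, every stage $j\ge1$ is followed by a phase. In the accelerated variant, Lemma 5.2 and convexity make $x^*$ the unique solution, so $\bar x^j\to x^*$. In both cases there is a sequence of phases along which $\hat x\to x^*$ and $\vartheta\to0$. The constants below do not depend on the phase in this sequence.

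Since $\epsilon_j=\epsilon_0\vartheta^4$, Lemma 5.2 and (24) give

$$\|\hat x-x^*\|=O(\vartheta^2),\qquad \nabla f(x^*)^T(\hat x-x^*)=O(\epsilon_j).\tag{27}$$

Thus $\mathcal I=\mathcal A$ and $V=V^*$ for small $\vartheta$.

Next we identify $\mathcal P$. Consider the nonempty polyhedron of multipliers

$$Y^*=\{y^*\ge0\mid Ay^*=-\nabla f(x^*),\ y^*_i=0\text{ for }i\notin\mathcal A\}.$$

Let $\mathcal B$ be the union of the supports of its elements. By convexity, some $y^*\in Y^*$ has support exactly $\mathcal B$. By (27),

$$(y^*)^Ts(\hat x)=\nabla f(x^*)^T(\hat x-x^*)=O(\epsilon_j),$$

so $s_i(\hat x)=O(\epsilon_j)$ for $i\in\mathcal B$. By (24), there is then $c_3>0$ with $y_i\ge c_3$ for all $i\in\mathcal B$.

From (24) and (27) we also have $y\ge0$, $y_i=O(\epsilon_j)$ for $i\notin\mathcal A$, and $\|Ay+\nabla f(x^*)\|=O(\vartheta^2)$. Hoffman's bound [7] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. It gives $\operatorname{dist}(y,Y^*)=O(\vartheta^2)$. Hence $y_i=O(\vartheta^2)$ for $i\notin\mathcal B$, and $\mathcal P=\mathcal B$ for small $\vartheta$.

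Since $x^*\in V$, we have $\|p^0-x^*\|\le\|\hat x-x^*\|$. By (26) and (27), there is $c_4$ such that, for small $\vartheta$ and all $k\ge0$, the Newton iterates are defined and

$$\|p^k-x^*\|\le(c_4\vartheta^2)^{2^k}\le c_4\vartheta\cdot\vartheta^{2^k}.\tag{28}$$

In particular $\|p^k-\hat x\|=O(\vartheta^2)$ uniformly in $k$, so (21) holds. Also $\nabla f(p^k)+A_{\mathcal B}y_{\mathcal B}=O(\vartheta^2)$ uniformly in $k$. The components of $y^k$ are therefore at least $c_3/2$, and (22) holds. Finally, $\nabla f(x^*)$ lies in the range of $A_{\mathcal B}$, so

$$\|\nabla f(p^k)+A_{\mathcal B}y^k\|=\|(I-A_{\mathcal B}A_{\mathcal B}^\dagger)(\nabla f(p^k)-\nabla f(x^*))\|\le L\|p^k-x^*\|.$$

By (28), condition (23) holds for all $k$ once $LRc_4\vartheta\le\epsilon_0$. Such a phase never ends, which is the desired contradiction. ∎

In the accelerated variant, if the final phase follows stage $j^*$, the entire infinite run contains only $O(\sqrt m\,j^*)$ interior-point factorizations. The index $j^*$ depends on the problem data near $x^*$, and we do not claim a uniform bound for it.

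We have not treated unbounded feasible sets, adaptive estimation of $L$, or quadratic convergence to nonisolated solutions. We also do not know whether the term $\nu\Delta/\epsilon$ in Theorem 4.4 can be reduced. Standard background on the local Newton estimate (26) may be found in [8].
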